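\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\df}{def}
\newcommand{\NC}{\textsf{NC}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Non-Bipartite Geometric Matching in the Plane is in NC,\\ up to Quasi-Polynomially Small Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhore, Equbal, and Gurjar gave an \NC{} algorithm for Euclidean minimum-weight bipartite perfect matching in the plane, for points on a polynomial-size grid and additive error $1/\poly(n)$. They asked whether the non-bipartite problem has such an algorithm too.

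We show that it does. Our algorithm accepts arbitrary integer coordinates written in binary and achieves relative error $2^{-\polylog n}$ in \NC. It handles the cost $\|u-v\|_2^p$ on the complete graph for every fixed rational $p\in[1,2]$. It also handles $\ell_q$ distances, for a fixed integer $q\ge1$ or $q=\infty$, on complete multipartite graphs, which includes the bipartite case. For squared Euclidean, $\ell_1$, and $\ell_\infty$ costs on a grid of quasi-polynomial size, it finds an exact optimum.

We also show that for every other rational exponent $p>0$ in the plane, and for every rational $p>0$ in three or more dimensions, the non-bipartite problem with polynomial grid size and precision is \NC-equivalent to minimum-weight perfect matching in general graphs with polynomially bounded weights.
\end{abstract}

\section{Introduction}

A central question about randomness in parallel computation is whether a perfect matching can be found in \NC, that is, deterministically, in polylogarithmic time, on polynomially many processors. With polynomially bounded edge weights, a minimum-weight perfect matching can be found in \textsf{RNC}~\cite{MVV} and in quasi-\NC~\cite{FGT,ST}. For such weights the problem is in \NC{} on planar graphs~\cite{AV,San}. By a recent result of Chatterjee, Ghosh, Gurjar, Raj, and Thierauf~\cite{CGGRT}, it is also in \NC{} on bipartite graphs. For general graphs no \NC{} algorithm is known.

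\paragraph{Geometric Matching.}
Let $P$ be a list of $2n$ points, not necessarily distinct, in the grid $\{0,\dots,N\}^2$. We want a perfect matching of $P$ of least total cost, and we denote that cost by $\OPT$. We consider two settings.
\begin{enumerate}
\item[(A)] \emph{Power costs.} Any two points may be matched, at cost $c(uv)=\|u-v\|_2^p$. Here $p$ is a fixed rational number with $1\le p\le2$.
\item[(B)] \emph{Norm costs with colors.} Each point has a color, and two points of different colors may be matched, at cost $c(uv)=\|u-v\|_q$. Here $q$ is a fixed positive integer or $\infty$. We assume that no color occurs more than $n$ times, which is exactly the condition for a perfect matching to exist.
\end{enumerate}
Setting (A) with $p=1$ is the classical non-bipartite Euclidean matching problem. Setting (B) with $q=2$ and two colors is its bipartite counterpart.

Exact comparison of Euclidean costs leads to the sum of square roots problem, so it is natural to allow a small error. Bhore, Equbal, and Gurjar~\cite{BEG} proved that the bipartite Euclidean problem can be solved in \NC{} up to additive error $\delta$, provided that $N$ and $1/\delta$ are $\poly(n)$. That theorem now also follows from~\cite{CGGRT}, in every dimension. The main question left in~\cite{BEG} is not covered by~\cite{CGGRT}, because its graph is not bipartite.

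\begin{question}\label{q}
Can non-bipartite Euclidean matching in the plane be solved in \NC, on a polynomial-size grid and with additive error $1/\poly(n)$?
\end{question}

\subsection{Our Contribution}

Our first result identifies versions of the problem in which geometry gives no advantage over general graphs.

\begin{theorem}\label{thm:hard}
Fix an integer $d\ge2$ and a rational $p>0$ such that $d\ge3$ or $p\notin[1,2]$. The following problems are \NC-equivalent.
\begin{enumerate}
\item[(i)] Given $2n$ points on a polynomial-size grid in $\mathbb Z^d$, with cost $\|u-v\|_2^p$ on all pairs, find a minimum-cost perfect matching up to additive error $\delta=1/\poly(n)$.
\item[(ii)] Given a general graph with polynomially bounded integer weights, find a minimum-weight perfect matching or report that there is no perfect matching.
\end{enumerate}
\end{theorem}

Section~\ref{sec:hard} contains the proof. Our main result solves all the remaining cases with $d\ge 2$, and does so with much higher precision than Question~\ref{q} asks for.

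\begin{theorem}[Main theorem]\label{thm:main}
Consider an instance of (A) or (B) of bit length $s$, with coordinates in binary, and let $L\ge1$ be an integer. A perfect matching of cost at most $(1+2^{-L})\OPT$ can be found deterministically in time $L\cdot\polylog(s+L)$ on $\poly(s,L)$ processors. In particular, relative error $2^{-\polylog n}$ is achievable in \NC.
\end{theorem}

Since $\OPT\le 2nN^2$, taking $L=\lceil\log_2(2nN^2/\delta)\rceil$ gives additive error $\delta\le1$. When the costs are integers, $\delta=1/2$ forces optimality. This gives the following.

\begin{corollary}\label{cor}
In settings (A) and (B), additive error $\delta$ is achievable in \NC{} whenever $N$ and $1/\delta$ are at most $2^{\polylog n}$. For such $N$, an exact optimum can be found in \NC{} for $p=2$ in (A) and for $q\in\{1,\infty\}$ in (B).
\end{corollary}

Corollary~\ref{cor} answers Question~\ref{q} and contains the theorem of~\cite{BEG}. We prove Theorem~\ref{thm:main} in Section~\ref{sec:alg}.

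\subsection{Related Work}

The closest work is~\cite{BEG}, whose conference version also treats $\ell_q$ distances. It shows that the near-optimal bipartite matchings together form a plane graph, and then isolates one of them with the weights of Tewari and Vinodchandran~\cite{TV}. Those weights rely on bipartiteness. We borrow from~\cite{BEG} a perturbation of the points and the plan of exploiting a planar structure that is not known in advance, but we do not use isolation. To our knowledge, the best bounds previously recorded for the non-bipartite problem are the general \textsf{RNC} and quasi-\NC{} bounds~\cite{MVV,ST}.

Several of our tools are known.
\begin{itemize}
\item The signs in a Pfaffian can be made to record crossing parities in a drawing. This goes back to Kasteleyn's method and appears in work of Tesler~\cite{Tes} and Norine~\cite{Nor}.
\item Optimal blossoms can be read off from the optimal weights of vertex-deleted subgraphs. This is due to Cygan, Gabow, and Sankowski~\cite{CGS,Gab,GS}, and Sankowski~\cite{San} used it in his \NC{} algorithm for planar graphs.
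\item Weight scaling guided by dual solutions is classical; see Gabow and Tarjan~\cite{GT}.
\end{itemize}
We prove the versions of these tools that we need. Our contribution is to show that one geometric inequality lets them run deterministically on a complete graph, and that it forces the graphs inside the blossoms to be planar.

For $p=1$ and polynomial precision, one could instead turn all crossings of segments into vertices and reduce to weighted planar matching through $T$-joins. That route needs the triangle inequality, which fails for $p>1$, and we do not take it.

\section{Hardness of the Other Cases}\label{sec:hard}

In this section we prove Theorem~\ref{thm:hard}. Problem (i) reduces to (ii) by rounding every cost down to a multiple of $\delta/n$.

For the converse, let $G$ have vertices $1,\dots,k$, edges $e_1,\dots,e_h$, and weights $\omega(e)\in\{0,\dots,W\}$. We construct a point set, a \emph{potential} $\pi(u)$ for each point, and a graph on the points whose edges we call \emph{links}. Write $|uv|=\|u-v\|_2$, and define the reduced cost
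\[
r(uv)=|uv|^p-\pi(u)-\pi(v).
\]
The cost and the reduced cost of a perfect matching differ by the constant $\sum_u\pi(u)$. We will make links cheap and all other pairs expensive with respect to $r$.

Let $T\ge2$ be a sufficiently large even constant. Let $\Delta>3T$ be an even constant with $(\Delta-2T)^p>2T^p$, and put $D=4\Delta$. These constants depend only on $p$.

\begin{construction}[Layout]
The \emph{row} of vertex $i$ is the path of lattice points $(x,iD)$ with $0\le x\le(h+1)D$. For $e_j=\{i,i'\}$ with $i<i'$, the \emph{column} of $e_j$ is the vertical lattice path from $(jD,iD)$ to $(jD,i'D)$. Its two ends belong to rows and are called \emph{junctions}. Consecutive points of a row or column are linked. All these points are called \emph{ordinary} and have potential $1/2$.

A point where a column passes through an intermediate row is a \emph{crossing}. It remains a point of the column, and the row will be rerouted around it.
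\end{construction}

\begin{construction}[Bridge]
To place a bridge on a row or column, choose one of its points as the center. Remove from this path the $2T-1$ points at distance less than $T$ from the center, and let $a,a'$ be the two points at distance $T$. Insert points $u,u'$ on the same line, at distance $\rho$ on either side of the center, with links $au$, $uu'$, $u'a'$. Set $\pi(u)=\pi(u')=(T-\rho)^p-1/2$.
\end{construction}

A bridge changes the parity of the number of points on its path. We have $r(au)=r(u'a')=0$ and
\[
r(uu')=\varphi(\rho):=(2\rho)^p-2(T-\rho)^p+1.
\]
The function $\varphi$ is strictly increasing and $\varphi(0)<0<\varphi(T)$, so it has a unique root $\rho_0\in(0,T)$. For now every bridge uses $\rho=\rho_0$. We put one bridge on each column, centered at distance $\Delta+1$ above its lower end.

\begin{construction}[Crossings]
Take a crossing as the origin, with the row along the first axis.
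\begin{itemize}
\item If $d\ge3$, replace the three row points with $|x|\le1$ by the path of seven ordinary points
\[
(-2,0,1),\ (-2,0,2),\ (-1,0,2),\ (0,0,2),\ (1,0,2),\ (2,0,2),\ (2,0,1).
\]
\item If $d=2$ and $p<1$, put two bridges on the row, centered at $(0,0)$ and $(\Delta,0)$.
\item If $d=2$ and $p>2$, let $R=T/2$, $\theta=1/(32R)$, and $t=(R+\theta)^2$. Replace the row points strictly between $a=(-T,0)$ and $a'=(T,0)$ by the path
\[
u=(-R-\theta,\tfrac12),\qquad v=(0,\tfrac12),\qquad u'=(R+\theta,\tfrac12).
\]
Set $\pi(u)=\pi(u')=(t+\frac18)^{p/2}-\frac12$ and $\pi(v)=t^{p/2}-\pi(u)$.
\end{itemize}
\end{construction}

In the last case $|uv|^2=t$ and $|ua|^2=(R-\theta)^2+\frac14=t+\frac18$. Thus every link has reduced cost zero in all three cases.

\begin{claim}\label{cl:bij}
The perfect matchings of the link graph correspond bijectively to those of $G$. An edge $e$ is used if and only if the middle link of the bridge on its column is used.
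\end{claim}
\begin{proof}
Because of its bridge, each column has an even number of interior points. A perfect matching therefore uses both of the column's end links or neither. Below the two inserted points there are $\Delta+1-T$ interior points, an odd number. So the middle link is used exactly when the end links are.

Each rerouting changes the number of points in its row by an even number. Hence, numbering a row from $0$, its last point and all its junctions have even positions. Points in odd positions have links only within the row. It follows that exactly one junction of each row is matched into a column, and each choice of that junction extends uniquely to the rest of the row.
\end{proof}

\begin{claim}\label{cl:gap}
There are a constant $\eta>0$ and an open interval $I\ni\rho_0$, independent of $G$, such that every pair that is not a link has reduced cost at least $\eta$. This remains true if each column bridge uses its own $\rho\in I$.
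\end{claim}
\begin{proof}
Two unlinked ordinary points are at distance at least $\sqrt2$, so their reduced cost is at least $2^{p/2}-1$.

A \emph{gadget} is a bridge or a three-point path $u,v,u'$. Its points lie within distance $T$ of its center and have potential less than $T^p$. Distinct centers are at least $\Delta$ apart. So points of different gadgets have reduced cost at least $(\Delta-2T)^p-2T^p>0$.

Next let $u$ be a gadget point linked to an ordinary point $a$, and let $b\ne a$ be ordinary. Then $r(ub)=|ub|^p-|ua|^p$. There are three cases.
\begin{itemize}
\item For a bridge not centered at a crossing, $|ua|=T-\rho$, whereas
\[
|ub|\ge\min\{T-\rho+1,\ T+\rho,\ \Delta-T\}.
\]
The resulting bound on $r(ub)$ is positive at $\rho_0$ and continuous in $\rho$.
\item For a bridge centered at a crossing, we must also consider the points of the column, which have $|ub|\ge\rho_0$. Here $p<1$, so $\varphi(T/2)=T^p(1-2^{1-p})+1<0$ for large $T$. Hence $\rho_0>T-\rho_0=|ua|$.
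\item For a three-point gadget, $|ub|^2\ge t+\frac14>|ua|^2$.
\end{itemize}

Two kinds of pairs remain, both for the three-point gadget, where $p>2$. The quantity $(t+\frac18)^{p/2}-t^{p/2}$ tends to infinity with $T$. So $\pi(v)\le-1$ for large $T$, and then $r(vb)\ge\frac12$ for every ordinary $b$. Finally,
\[
r(uu')\ge(4t)^{p/2}-2(2t)^{p/2}+1\ge1. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\gamma=1/(c_0(h+1)(W+1))$ for a large constant $c_0$. On the column of $e$, use the value $\rho_e$ with $\varphi(\rho_e)=\gamma\,\omega(e)$. If $c_0$ is large enough, then $\rho_e\in I$ and $\gamma(hW+1)\le\eta$.

All reduced costs are now nonnegative. By Claim~\ref{cl:bij}, a perfect matching $M$ of $G$ corresponds to a matching of links with reduced cost $\gamma\,\omega(M)\le\eta-\gamma$. By Claim~\ref{cl:gap}, every other perfect matching of the points has reduced cost at least $\eta$. So a solution with additive error less than $\gamma$ gives a minimum-weight perfect matching of $G$ if one exists, and uses a non-link otherwise.

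It remains to make the coordinates integral. Approximate each coordinate, within $O(1/K)$, by a multiple of $1/K$. For $\rho_e$, this can be done by evaluating $\varphi$ to $O(\log K)$ bits at all such multiples in $[0,T]$ in parallel, since $\varphi'(\rho_0)>0$. The cost of any perfect matching changes by at most $\poly(h,k)\,K^{-\min(p,1)}$. For a suitable $K=\poly(h,k,W)$, both this change and $K^{-p}$ are less than $\gamma/4$. After multiplying the coordinates by $K$, a solution with additive error at most $1$ has error less than $\gamma$ on the original points.
\end{proof}

\section{Geometric Non-Bipartite Matching}\label{sec:alg}

In this section we prove Theorem~\ref{thm:main}. It is convenient to work with an odd number $m\ge3$ of grid points, indexed by $V=\{1,\dots,m\}$, and to treat the sets $V-v$ simultaneously for all $v\in V$. Every pair in $V$ is an edge. Colors will be handled by a penalty.

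The plan is as follows. We round the costs so that every optimal matching of every $V-v$ is free of crossings. A signed Pfaffian then gives the optimal weights, because its lowest-order terms cannot cancel. These weights determine a family of nested blossoms. Inside each blossom, what remains is an unweighted matching problem on a planar graph. The same blossoms let us add one bit of precision at a time while keeping the weights in the Pfaffians small.

We use only one property of the costs.

\begin{definition}
A cost function $c$ is \emph{uncrossable} if, for all distinct $u,v,x,y\in V$ such that the closed segments $uv$ and $xy$ meet,
\begin{equation}\label{eq:unc}
\min\{c(ux)+c(vy),\ c(uy)+c(vx)\}\le c(uv)+c(xy).
\end{equation}
We call $\{ux,vy\}$ and $\{uy,vx\}$ the two \emph{reconnections} of $\{uv,xy\}$.
\end{definition}

\begin{lemma}\label{lem:unc}
The following costs are uncrossable:
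\begin{enumerate}
\item[(a)] $\|u-v\|_2^p$ for $1\le p\le2$;
\item[(b)] any norm $\|u-v\|$, plus a fixed penalty $\Lambda\ge0$ when $u$ and $v$ have the same color.
\end{enumerate}
\end{lemma}
\begin{proof}
Put the origin at a common point of the two segments.

(a) Write $u=\alpha e$, $v=-\alpha' e$, $x=\beta f$, $y=-\beta' f$, where $e,f$ are unit vectors and the four coefficients are nonnegative. After exchanging $x$ and $y$ if necessary, $\langle e,f\rangle\ge0$. Then
\begin{align*}
c(ux)+c(vy)&\le(\alpha^2+\beta^2)^{p/2}+(\alpha'^2+\beta'^2)^{p/2}\\
&\le\alpha^p+\beta^p+\alpha'^p+\beta'^p
\ \le\ (\alpha+\alpha')^p+(\beta+\beta')^p.
\end{align*}
The second step uses $p\le2$ and the third uses $p\ge1$. The last expression is $c(uv)+c(xy)$.

(b) By the triangle inequality through the origin, neither reconnection increases the total length. It suffices to find one that does not increase the number of monochromatic edges. This is clear if some reconnection has no such edge. If both have at least one, those two edges share an endpoint. Then three of the points have the same color, so $\{uv,xy\}$ has a monochromatic edge. If both have two, all four points have the same color, so $\{uv,xy\}$ has two.
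\end{proof}

To remove degeneracies we use the perturbation of~\cite{BEG}, but only to define a \emph{drawing}. The costs are not changed. Let $K=9m^3N$, and draw the $i$th point $(x_i,y_i)$ at $(x_i+i/K,\ y_i+i^2/K)$. The drawn points have distinct first coordinates. For distinct $i,j,k$, their orientation determinant multiplied by $K^2$ is an integer congruent to $(j-i)(k-i)(k-j)\not\equiv0\pmod K$. So no three drawn points are collinear. From now on, two edges \emph{cross} if their drawn segments cross.

If two edges cross, then their original segments meet. Indeed, the distance between two disjoint grid segments is attained at an endpoint of one of them. It is either a distance between distinct grid points, or a positive integer divided by the length of a segment. It is therefore at least $1/(2N)$, while each point moves by at most $2m^2/K<1/(4N)$.

Thus an uncrossable cost satisfies~\eqref{eq:unc} for every crossing pair. We call a weight function \emph{strict} if it satisfies~\eqref{eq:unc} with strict inequality for every crossing pair. Under a strict weight function, a minimum-weight perfect matching of any even subset of $V$ has no crossing, since a reconnection would improve it.

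\subsection{Weight of a Minimum Weight Perfect Matching}

The next lemma uses an explicit straight-line form of the signs in~\cite{Tes,Nor}.

\begin{lemma}\label{lem:pf}
Let $U\subseteq V$ have even size, and let $w$ be an integer weight function with $|w(e)|\le\poly(m)$. Suppose that no minimum-weight perfect matching of $U$ has a crossing. Then the minimum weight can be computed in \NC.
\end{lemma}
\begin{proof}
By adding a constant to all weights we may assume $w\ge0$. Number $U$ from left to right in the drawing. For $i<j$, let $b(ij)$ be the number of points $k\in U$ with $i<k<j$ that lie below the segment $ij$. Call edges $ij$ and $kl$ \emph{interleaved} if $i<k<j<l$. For a perfect matching $M$ of $U$, let $\iota(M)$ count its interleaved pairs and $\chi(M)$ its crossing pairs. We claim that
\begin{equation}\label{eq:parity}
\chi(M)\equiv\iota(M)+\sum_{e\in M}b(e)\pmod2.
\end{equation}

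For $e,f\in M$, let $\beta(e,f)$ be the number of ends of $f$ counted by $b(e)$, plus the number of ends of $e$ counted by $b(f)$. The sum in~\eqref{eq:parity} equals the sum of $\beta$ over unordered pairs. Take $e=ij$ and $f=kl$ with $i<j$, $k<l$, and $i<k$.
\begin{itemize}
\item If $j<k$, the edges do not cross and $\beta=0$.
\item If $l<j$, they cross exactly when one of $k,l$ is below $e$ and the other is above. This happens exactly when $\beta$ is odd.
\item If $k<j<l$, they cross exactly when the statements ``$k$ is below $e$'' and ``$j$ is below $f$'' are both true or both false. This happens exactly when $\beta+1$ is odd.
\end{itemize}
Summing over pairs proves~\eqref{eq:parity}.

Let $A$ be the skew-symmetric matrix with $A_{ij}=(-1)^{b(ij)}t^{w(ij)}$ for $i<j$, where $t$ is an indeterminate. The sign of $M$ in the expansion of a Pfaffian is $(-1)^{\iota(M)}$, so
\[
\Pf A=\sum_M(-1)^{\chi(M)}\,t^{w(M)}.
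\]
All terms of least degree have sign $+1$. Hence the least degree in $\det A=(\Pf A)^2$ is twice the minimum weight. This determinant has polynomially bounded degree and can be computed in \NC~\cite{BCP}.
\end{proof}

\subsection{Blossoms and Their Planarity}

Let $w$ be any weight function on the complete graph on $V$. Let $\mu(v)$ be the minimum weight of a perfect matching of $V-v$, and put
\[
\zeta(uv)=w(uv)+\mu(u)+\mu(v).
\]
For real $\tau$, let $G_\tau$ be the graph on $V$ formed by the edges with $\zeta\le\tau$. A \emph{blossom} is the vertex set of a connected component of some $G_\tau$. The blossoms form a laminar family that includes $V$ and all singletons.

For a non-singleton blossom $S$, let $\tau(S)$ be the least $\tau$ at which $S$ is a component. The \emph{children} of $S$ are the maximal blossoms strictly inside it. They are the components into which $S$ splits when only edges with $\zeta<\tau(S)$ are kept. Let $\mathcal B$ be the family of blossoms other than $V$ and the singletons. For $S\in\mathcal B$ with parent $S^+$, put $z_S=\tau(S^+)-\tau(S)>0$.

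For an edge $e$, let $S_e$ be the smallest blossom containing both its ends, and put
\[
\sigma(e)=\zeta(e)-\tau(S_e)\ge0.
\]
Call $e$ \emph{tight} if $\sigma(e)=0$. Equivalently, its ends are not joined by a path of edges with smaller $\zeta$. For a matching $M$, put
\[
\df_S(M)=\tfrac12(|S|-1)-|\{e\in M:e\subseteq S\}|.
\]
Given integer weights $w$ in binary and the values $\mu$, we can compute the blossoms, $z$, and $\sigma$ in \NC, by one connectivity computation for each value of $\zeta$.

The following lemma is the structure theorem of~\cite{CGS,Gab,GS} in the form we need.

\begin{lemma}\label{lem:dual}
Every blossom has odd size. For each $v$, some minimum-weight perfect matching of $V-v$ uses only tight edges and has $\df_S=0$ for every blossom $S$. Moreover, every perfect matching $M$ of $V-v$ satisfies
\begin{equation}\label{eq:slack}
w(M)-\mu(v)=\sum_{e\in M}\sigma(e)+\sum_{S\in\mathcal B}z_S\df_S(M).
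\end{equation}
\end{lemma}
\begin{proof}
We prove the first two assertions by induction on the odd number $|V|$. They are trivial for $|V|=1$.

\emph{An odd cycle.} Let $ab$ minimize $\zeta$, and put $\tau_0=\zeta(ab)$. Take optimal matchings of $V-a$ and $V-b$. Their symmetric difference contains an alternating path of even length from $a$ to $b$. Together with $ab$, this path forms an odd cycle $C$. Both matchings restrict to minimum-weight perfect matchings of the vertices outside $C$. If $F$ is one of these restrictions, then $\tau_0=w(C)+2w(F)$.

For a vertex $x$ of $C$, let $C_x$ be the perfect matching of the path $C-x$, and let $M_x=C_x\cup F$. For every edge $xx'$ of $C$,
\[
\tau_0\le\zeta(xx')\le w(xx')+w(M_x)+w(M_{x'})=w(C)+2w(F)=\tau_0.
\]
So every edge of $C$ has $\zeta=\tau_0$, and $w(M_x)=\mu(x)$ for every $x\in C$.

\emph{Entering $C$ once.} Let $v\notin C$. We show that some optimal matching of $V-v$ contains one of the sets $C_x$. Let $M$ be optimal for $V-v$, and let $Q$ be the path from $v$ to $a$ in $M\triangle M_a$. Then $M_a\triangle Q$ and $M\triangle Q$ are perfect matchings of $V-v$ and $V-a$. Their total weight is $\mu(v)+\mu(a)$, so both are optimal.

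Let $x$ be the first vertex of $Q$ in $C$. Split $Q$ at $x$ into an initial part $Q_1$ and a possibly empty remainder $Q_2$. No edge of $M_a$ leaves $C$, so $Q_1$ ends with an edge of $M$, and its $M_a$-edges lie in $F$. Hence $M_a\triangle Q_2$ is a perfect matching of $V-x$, and $M_x\triangle Q_1$ is a perfect matching of $V-v$. Furthermore,
\[
w(M_x\triangle Q_1)-w(M_x)=w(M_a\triangle Q)-w(M_a\triangle Q_2)\le\mu(v)-\mu(x).
\]
Thus $M_x\triangle Q_1$ is optimal, and it contains $C_x$.

\emph{Contraction.} Contract $C$ to a vertex $o$, obtaining $V'$. Put
\[
w'(ov)=\min_{x\in C}\bigl(w(xv)+w(C_x)\bigr),
\]
and keep the other weights. For $v\notin C$, a perfect matching of $V'-v$ lifts to one of $V-v$ of equal weight: attach the edge at $o$ to a minimizing $x$, and add $C_x$. Together with the previous step, this gives $\mu'(v)=\mu(v)$. Also $\mu'(o)=w(F)$. Consequently $\zeta'(ov)=\min_{x\in C}\zeta(xv)$, attained at the same $x$, and $\zeta'=\zeta$ on the other edges.

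For $\tau<\tau_0$ the graph $G_\tau$ has no edges. For $\tau\ge\tau_0$ it contains $C$, and $G'_\tau=G_\tau/C$. So every non-singleton blossom of $V$ is the preimage of a blossom of $V'$, and is odd by induction.

For $v\notin C$, lift the matching that induction provides for $V'-v$. For $v\in C$, add $C_v$ to the matching provided for $V'-o$. In both cases the result has weight $\mu(v)$. Its edges on $C$ are tight because they minimize $\zeta$. Its other edges are tight because a path of edges with smaller $\zeta$ would give such a path in $V'$. Finally, expanding $o$ adds $|C|-1$ vertices and $(|C|-1)/2$ matching edges to each blossom containing it. So all $\df_S$ remain zero, which completes the induction.

\emph{The identity.} By telescoping, $\tau(S_e)=\tau(V)-\sum_{S\in\mathcal B,\,e\subseteq S}z_S$. So for $e=xy$,
\[
w(e)=\sigma(e)-\mu(x)-\mu(y)+\tau(V)-\sum_{S\in\mathcal B,\ e\subseteq S}z_S.
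\]
Summing over $M$ shows that the two sides of~\eqref{eq:slack} differ by a constant that depends only on $v$. The matching just constructed shows that this constant is zero.
\end{proof}

In particular, $\df_S(M)$ is always a nonnegative integer.

For a non-singleton blossom $S$, let $H_S$ be the simple graph whose vertices are the children of $S$. Two children are adjacent if a tight edge joins them, that is, an edge with $\zeta=\tau(S)$. Fix one such \emph{representative} for each edge of $H_S$. The key step is to show that $H_S$ is planar. We use the following classical theorem.

\begin{theorem}[Hanani--Tutte; see~\cite{Tut,PSS}]\label{thm:ht}
A graph is planar if it has a drawing in the plane in which every two edges without a common endpoint cross an even number of times.
\end{theorem}

\begin{lemma}\label{lem:planar}
If $w$ is strict, then every $H_S$ is planar.
\end{lemma}
\begin{proof}
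Choose one drawn point in each child. Each child is connected by edges with $\zeta<\tau(S)$. So we can draw an edge $T_1T_2$ of $H_S$ as a polygonal path between the two chosen points, using only edges that have both ends in $T_1\cup T_2$ and satisfy $\zeta\le\tau(S)$.

Let $T_1T_2$ and $T_3T_4$ be edges of $H_S$ with four distinct ends, and suppose their paths meet. No three points are collinear, so an edge $uv$ of the first path crosses an edge $xy$ of the second. By strictness we may name $x,y$ so that $w(ux)+w(vy)<w(uv)+w(xy)$. Adding $\mu(u)+\mu(v)+\mu(x)+\mu(y)$ to both sides gives
\[
\zeta(ux)+\zeta(vy)<\zeta(uv)+\zeta(xy)\le2\tau(S).
\]
But each of $ux$ and $vy$ joins two different children of $S$, and so has $\zeta\ge\tau(S)$. This is a contradiction.

Hence edges of $H_S$ without a common endpoint are drawn as disjoint compact curves. A small perturbation puts all the curves in general position and keeps those pairs disjoint. Theorem~\ref{thm:ht} now applies.
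\end{proof}

\begin{theorem}[\cite{AV,San}]\label{thm:planar}
There is an \NC{} algorithm that finds a perfect matching in any planar graph that has one.
\end{theorem}

\begin{lemma}\label{lem:search}
Suppose we are given a strict integer weight function $w$ in binary, all the values $\mu(v)$, and a vertex $v_0$. Then a minimum-weight perfect matching of $V-v_0$ can be found in \NC.
\end{lemma}
\begin{proof}
We first show that $H_S-T$ has a perfect matching for every child $T$ of $S$. Take $v\in T$ and the matching given by Lemma~\ref{lem:dual}. It matches $S-v$ within $S$ and $T-v$ within $T$. In every other child of $S$, exactly one vertex is matched outside that child, and by a tight edge. These edges give a perfect matching of $H_S-T$.

By Lemma~\ref{lem:planar} and Theorem~\ref{thm:planar}, we can find a perfect matching of $H_S-T$ for all pairs $(S,T)$ in parallel. Let $F(S,T)$ be the set of its representatives.

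For a blossom $S$ and $v\in S$, define $M(S,v)$ as follows. It is empty if $S$ is a singleton. Otherwise let $T$ be the child containing $v$, and put $v_T=v$. For every other child $T'$, let $v_{T'}$ be its unique vertex covered by $F(S,T)$. Set
\[
M(S,v)=F(S,T)\ \cup\bigcup_{T'\text{ child of }S}M(T',v_{T'}).
\]
By induction, $M(S,v)$ is a perfect matching of $S-v$ that uses only tight edges and has $\df_{S'}=0$ for every blossom $S'\subseteq S$. By~\eqref{eq:slack}, $M(V,v_0)$ is optimal.

The recursion may be deep, but it can be evaluated in parallel. Form a directed graph on the $O(m^2)$ pairs $(S,v)$, with arcs from $(S,v)$ to the pairs $(T',v_{T'})$. Compute the pairs reachable from $(V,v_0)$, and output the union of their sets $F(S,T)$.
\end{proof}

\subsection{Weight Scheme}

Rounding can destroy inequality~\eqref{eq:unc}, so we add a tie-breaking term. Its size will not depend on the grid or on the precision. Consider the $m(m-1)$ closed half-planes bounded by a line through two drawn points. Say that a half-plane \emph{cuts} an edge if it contains exactly one of its ends. Let $g(e)$ be the number of these half-planes that cut $e$.

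\begin{claim}\label{cl:g}
If $uv$ and $xy$ cross, then each of their two reconnections lowers the total $g$-weight by at least $2$.
\end{claim}
\begin{proof}
By symmetry it suffices to consider $\{ux,vy\}$. For a half-plane $H$, the numbers of old and of new edges that it cuts both lie in $\{0,1,2\}$, and both have the parity of $|H\cap\{u,v,x,y\}|$. So the number can increase only if $H$ cuts no old edge. In that case each old segment lies in $H$ or in its complement, as both are convex. Since the segments cross, they lie in the same one, and $H$ cuts no new edge either.

The points $v$ and $y$ lie strictly on the same side of the line $ux$, namely the side of the crossing point. The opposite closed half-plane cuts both old edges and neither new edge.
\end{proof}

Let $c$ be an uncrossable cost with values in $[0,1]$. For $j=0,\dots,J$, let $a_j(e)$ be an integer with $|a_j(e)-2^jc(e)|\le1$, and define
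\[
w_j=a_j+3g.
\]
Each $w_j$ is strict. Indeed, a reconnection that does not increase $c$ increases $a_j$ by at most $4$, and by Claim~\ref{cl:g} it lowers $3g$ by at least $6$. We also have
\begin{equation}\label{eq:step}
|w_0(e)|\le3m^2,\qquad |w_{j+1}(e)-2w_j(e)|\le3m^2.
\end{equation}

For large $j$, the weights $w_j$ are too big for Lemma~\ref{lem:pf}. In the next proof we replace them by small weights that have exactly the same optimal matchings, on every $V-v$ at once. The small weights need not be strict, but their optimal matchings still have no crossings.

\begin{lemma}\label{lem:core}
Suppose we are given the drawing, a vertex $v_0$, and the integers $a_j(e)$ for $0\le j\le J$, where $J\ge1$. We can find a perfect matching of $V-v_0$ whose cost under $c$ is within $2m^3/2^J$ of the minimum. The algorithm runs in $O(J)$ successive stages, each an \NC{} computation on $\poly(m,J,\log N)$ bits.
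\end{lemma}
\begin{proof}
Let $\mu_j$ denote the function $\mu$ for $w_j$. Lemma~\ref{lem:pf} gives $\mu_0$. Suppose $\mu_j$ is known, and compute $\mathcal B$, $z$, and $\sigma$ for $w_j$. Put $r=w_{j+1}-2w_j$ and $\Gamma=3m^3$. By~\eqref{eq:step}, $|r(M)-r(M')|<\Gamma$ for any two matchings $M,M'$. Define
\[
\hat\sigma(e)=\min\{2\sigma(e),\Gamma\},\qquad \hat z_S=\min\{2z_S,\Gamma\},
\]
\[
\hat w(e)=r(e)+\hat\sigma(e)-\sum_{S\in\mathcal B,\ e\subseteq S}\hat z_S,\qquad
\kappa=\sum_{S\in\mathcal B}\hat z_S\,\frac{|S|-1}{2}.
\]
The weights $\hat w$ are integers of absolute value $O(m^4)$. For any $v$ and any perfect matching $M$ of $V-v$, identity~\eqref{eq:slack} and the definitions give
\begin{align*}
w_{j+1}(M)-2\mu_j(v)&=r(M)+\sum_{e\in M}2\sigma(e)+\sum_{S\in\mathcal B}2z_S\df_S(M),\\
\hat w(M)+\kappa&=r(M)+\sum_{e\in M}\hat\sigma(e)+\sum_{S\in\mathcal B}\hat z_S\df_S(M).
\end{align*}

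Let $M_0$ be a $w_j$-optimal matching of $V-v$. At $M_0$, both right-hand sides equal $r(M_0)$. If they differ at some $M$, then a truncated coefficient occurs with a positive integer multiplier. Both are then at least $r(M)+\Gamma>r(M_0)$, so $M$ minimizes neither. Hence the two expressions have the same minimum and the same minimizers.

Since $w_{j+1}$ is strict, these minimizers have no crossings. So Lemma~\ref{lem:pf} computes the minimum $\hat w$-weight $\hat\mu(v)$ for all $v$ in parallel, and we obtain
\[
\mu_{j+1}(v)=2\mu_j(v)+\hat\mu(v)+\kappa.
\]

After $J$ such stages, Lemma~\ref{lem:search} gives a $w_J$-optimal matching $M$ of $V-v_0$. Let $M^*$ be a $c$-optimal one. Both have fewer than $m/2$ edges, and $0\le g\le m^2$. Therefore
\[
2^Jc(M)\le w_J(M)+\tfrac m2\le w_J(M^*)+\tfrac m2\le2^Jc(M^*)+m+\tfrac32m^3\le2^Jc(M^*)+2m^3.\qedhere
\]
\end{proof}

\paragraph{Proof of the main theorem (Theorem~\ref{thm:main}).}
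We first split the instance into parts whose edge costs are at most $\poly(n)\cdot\OPT$. In setting (B) put $p=1$. In both settings,
\[
\|u-v\|_\infty^p\le c(uv)\le2\|u-v\|_\infty^p.
\]
Call a subset of $P$ \emph{feasible} if it has even size and, in setting (B), no color occupies more than half of it. These are exactly the subsets that have a perfect matching. To match a feasible set of size $2k$, sort it by color and join position $i$ to position $i+k$.

A \emph{$\lambda$-cluster} is a connected component of the graph joining all pairs at $\ell_\infty$ distance at most $\lambda$. Let $\lambda\ge0$ be the least value for which all $\lambda$-clusters are feasible. We find it by testing zero and all pairwise distances in parallel. If $\lambda=0$, matching within the clusters as above has cost zero, and we are done. So assume $\lambda\ge1$.

Fix an optimal matching, and let $\lambda^*$ be the largest $\ell_\infty$ length of its edges. The $\lambda^*$-clusters are feasible, so $\lambda^*\ge\lambda$. Matching within the $\lambda$-clusters gives an upper bound on $\OPT$. Together,
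\[
\lambda^p\le(\lambda^*)^p\le\OPT\le2n(2n\lambda)^p.
\]
It follows that $\lambda^*\le4n^2\lambda$. So the $(4n^2\lambda)$-clusters are feasible and their optimal costs sum to $\OPT$. There are at most $n$ of them, and we solve them in parallel.

Put $U=\lfloor\lambda^p\rfloor$, so that $1\le U\le\OPT$ and $\lambda^p\le2U$. Every edge within one of these clusters costs at most
\[
2(8n^3\lambda)^p\le B:=256n^6U.
\]
For a cluster $X$, let $V$ consist of $X$ and an extra copy $v_0$ of one of its points. Then $m=|V|$ is odd and at most $2n+1$. In setting (B), allow monochromatic edges, with the penalty $\Lambda=(n+1)B$. Divide all costs by $(n+2)B$. The resulting cost lies in $[0,1]$, and it is uncrossable by Lemma~\ref{lem:unc}.

Choose $J=L+O(\log n)$ so that
\[
(n+2)B\cdot\frac{2m^3}{2^J}\le\frac{2^{-L}U}{n}.
\]
The numbers $\lambda^p$ and $c(e)$ are roots of fixed order of integers. Such roots can be approximated to polynomially many bits in \NC{} by Newton iteration. So $U$ and all the $a_j(e)$ can be computed in time $\polylog(s+L)$.

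Lemma~\ref{lem:core} now gives a perfect matching of $X$ whose cost, in the original scale and including penalties, exceeds the optimum of $X$ by at most $2^{-L}U/n$. This cost is at most $nB+U<\Lambda$, so in setting (B) the matching has no monochromatic edge. The union of these matchings over all clusters costs at most
\[
\OPT+2^{-L}U\le(1+2^{-L})\OPT.
\]
There are $O(L+\log n)$ stages, each taking time $\polylog(s+L)$ on $\poly(s,L)$ processors. \qed

\section{Conclusion}

We showed that non-bipartite matching in the plane, with cost $\|u-v\|_2^p$ for a fixed rational $p\in[1,2]$, can be solved in \NC{} up to relative error $2^{-\polylog n}$. The same holds for $\ell_q$ distances on complete multipartite graphs. Extending the first result to any other positive rational exponent, or to three dimensions, would put perfect matching in general graphs in \NC.

The running time of our algorithm grows linearly with the number of bits of precision. We do not know whether exponentially small error is achievable in \NC, even for bipartite instances in the plane. By the lower bound of~\cite{BEG}, the two best Euclidean matchings on a polynomial-size grid can differ in cost by an exponentially small amount, so our result does not settle the exact Euclidean problem.

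\end{document}
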